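# Gradient consistent smoothing of composite integrands: a martingale criterion and a trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard treatment of the nonsmooth expectation $\mathbb E[\psi(g(\xi,x))]$, with $g$ smooth in $x$, replaces $\psi$ by smooth functions $\psi_\mu$. Without Clarke regularity, the resulting gradients can accumulate outside the Clarke subdifferential of the expectation. We determine all locally Lipschitz functions $\psi$ on $\mathbb R^m$ for which one family $\psi_\mu$ is gradient consistent for every inner mapping and every distribution, subject only to an integrable bound. Such a family exists if and only if $t=0$ is Clarke stationary for $\mathbb E[\psi(Y+tW)]$ whenever $Y$ and $W$ are bounded and $\mathbb E[W\mid Y]=0$. For directionally differentiable $\psi$ this leaves exactly three classes: functions that are everywhere Fréchet subdifferentiable, everywhere Fréchet superdifferentiable, or everywhere symmetrically differentiable. The general existence proof is not constructive. For composite max integrands and their matrix analogues we give an explicit smoothing, based on $|s|^{1+\mu}$, that is gradient consistent under the integrable bound alone, with no regularity or rank hypothesis.

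**Keywords** Stochastic optimization · Clarke subgradient · Smoothing · Gradient consistency · Non-regular integrands

**Mathematics Subject Classification** 90C15 · 49J52

## 1 Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and a random element $\xi$, consider the problem

$$\min_{x\in X}\ F(x):=\mathbb E[f(\xi,x)],\qquad f(\xi,x):=\psi(g(\xi,x)),\tag{1}$$

where $\psi:\mathbb R^m\to\mathbb R$ is locally Lipschitz and $g$ is continuously differentiable in $x$. Censored regression and expected residual minimization for complementarity problems [8] have this form. One would like to compute points satisfying

$$0\in\partial F(x)+\mathcal N_X(x),\tag{2}$$

with $\partial$ the Clarke subdifferential and $\mathcal N_X$ the normal cone. Convergence results are often proved with the larger set $\mathbb E[\partial_xf(\xi,x)]$ in place of $\partial F(x)$; see [24] and the discussion in [3]. When the kinks of different samples cancel, that weaker condition can hold at points where $F$ is smooth and has a nonzero gradient.

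A smoothing method replaces $\psi$ by $C^1$ functions $\psi_\mu$ and works with $\widetilde F(x,\mu):=\mathbb E[\psi_\mu(g(\xi,x))]$. Limits of approximate stationary points satisfy (2) provided that $\widetilde F$ is *gradient consistent* in the sense of Chen [7]:

$$\operatorname{co}\Big\{\operatorname*{Limsup}_{x\to\bar x,\ \mu\downarrow0}\nabla_x\widetilde F(x,\mu)\Big\}=\partial F(\bar x).\tag{3}$$

For deterministic compositions, (3) is established in [4,5,7] under regularity or rank hypotheses. Burke, Chen and Sun [3] took up expectations of *composite max* (CM) integrands, smoothed as in Chen and Mangasarian [6]. Under a rank condition and further technical hypotheses, they proved the inclusion "$\subseteq$" in (3) when $f$ is regular and when $-f$ is regular [3, Theorem 7]. Without regularity, they proved that the gradients at a *fixed* point converge to a Clarke subgradient of $F$ [3, Theorem 8]. This extends to points approaching $\bar x$ much faster than $\mu$ tends to zero, which the iterates of an algorithm need not do.

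Other approaches give a weaker conclusion or use more information. Gradient limits of definable, uniformly Lipschitz smoothings form a conservative field, which may exceed $\partial F$ [21]. Mollification in $x$ is always gradient consistent [12], but it adds an $n$-dimensional integral and is not a substitution for $\psi$. The subgradient algorithms of [15,18] break ties by using derivatives of the inner mapping.

We ask which functions $\psi$ can be smoothed once and for all, so that (3) holds for every $g$ and every distribution that permit differentiation under the expectation. We call such a smoothing *universal*. There is an immediate obstruction. If $\mathbb E[W\mid Y]=0$, then $t\mapsto\mathbb E[\psi_\mu(Y+tW)]$ has derivative zero at $t=0$, however $\psi_\mu$ is chosen. Hence it is necessary that

$$0\in\partial_t\,\mathbb E[\psi(Y+tW)]\big|_{t=0}\quad\text{for all bounded }Y,W\text{ with }\mathbb E[W\mid Y]=0.\tag{4}$$

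For example, let $\psi$ be the median of three numbers, let $Y=0$, and let $W$ be a uniformly random permutation of $(2,-1,-1)$. The expectation equals $-t$, so the median has no universal smoothing.

Our main result, Theorem 1, is that **(4) is also sufficient, for every locally Lipschitz $\psi$**. No convexity, semismoothness or definability is assumed. When (4) fails, the size of the failure determines the smallest attainable bias within a factor of two.

For directionally differentiable $\psi$, the criterion becomes a trichotomy (Theorem 2). Its three classes contain, respectively, the regular functions, their negatives, and the outer functions of CM integrands. Thus each of the three situations treated in [3] belongs to a class on which full gradient consistency is attainable, and there is no fourth class. If the smoothing must also tolerate smooth operations applied after $\psi$, only the third class remains (Theorem 3). Its piecewise affine members are exactly those available in the CM format. For CM integrands, Theorem 4 gives a formula that achieves (3), while Example 2 shows that none of the kernels used in [3] does so in general.

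Section 2 sets up the framework and reduces gradient consistency to an inequality between gradients and averaged difference quotients. Section 3 proves the criterion and Sect. 4 the trichotomy. Section 5 treats CM integrands. The results that we quote are stated in the Appendix.

## 2 Smoothing under the expectation

Throughout, $(\Xi,\mathcal M,\rho)$ is an arbitrary probability space, $U\subseteq\mathbb R^n$ is open, and $\mathbb B$ is the closed Euclidean unit ball. For a mapping $h$, a number $t\ne0$ *of either sign*, and a probability measure $\pi$ on $\mathbb R\setminus\{0\}$, put

$$\Delta_th(y;w):=\frac{h(y+tw)-h(y)}t,\qquad \Delta_\pi h(y;w):=\int\Delta_th(y;w)\,d\pi(t).$$

The symbol $\pi_\mu$ always denotes such a measure concentrated on $[-\mu,\mu]$. Difference quotients of integrands are taken in $x$.

### 2.1 Measurable smoothing functions

We use the following integrable version of [3, Definition 4].

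**Definition 1** (*Measurable smoothing functions*) A function $\tilde f:\Xi\times U\times(0,1)\to\mathbb R$ is a *measurable smoothing function* for $f$ if it is measurable in $\xi$, is $C^1$ in $x$, converges pointwise to $f$ as $\mu\downarrow0$, and each point of $U$ has a convex neighborhood $V$ and an integrable function $\kappa$ with

$$|\tilde f(\xi,x,\mu)|+\|\nabla_x\tilde f(\xi,x,\mu)\|\le\kappa(\xi)\quad\text{on }\Xi\times V\times(0,1).\tag{5}$$

In this case $f(\xi,\cdot)$ is $\kappa(\xi)$-Lipschitz on $V$, so $F$ is locally Lipschitz. By dominated convergence, $\widetilde F:=\mathbb E[\tilde f]$ converges to $F$ and is $C^1$ in $x$, with $\nabla_x\widetilde F=\mathbb E[\nabla_x\tilde f]$. The set

$$\Gamma(\bar x):=\operatorname*{Limsup}_{x\to\bar x,\ \mu\downarrow0}\nabla_x\widetilde F(x,\mu)$$

of cluster points of the gradients is nonempty and compact.

**Lemma 1** (Comparison with difference quotients) *Let $\tilde f$ be a measurable smoothing function for $f$, and let $\bar x\in U$.*

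(a) *$\partial F(\bar x)\subseteq\operatorname{co}\Gamma(\bar x)$.*

(b) *Suppose there are measures $\pi_\mu$, independent of $\xi$, and a measurable $\beta\ge0$ such that, for all $\xi$ and $v$,*

$$\limsup_{x\to\bar x,\ \mu\downarrow0}\big[\langle\nabla_x\tilde f(\xi,x,\mu),v\rangle-\Delta_{\pi_\mu}f(\xi,x;v)\big]\le\beta(\xi)\|v\|.\tag{6}$$

*Then $\Gamma(\bar x)\subseteq\partial F(\bar x)+\mathbb E[\beta]\,\mathbb B$. In particular, (3) holds if $\beta=0$.*

*Proof* (a) Fix $v$ and $c>\max\{\langle z,v\rangle\mid z\in\Gamma(\bar x)\}$. Then $\langle\nabla_x\widetilde F(x,\mu),v\rangle\le c$ for $(x,\mu)$ near $(\bar x,0)$. Integrating along segments parallel to $v$ and letting $\mu\downarrow0$ gives $F^\circ(\bar x;v)\le c$. The inclusion follows by comparing support functions.

(b) Let $\nabla_x\widetilde F(x^k,\mu_k)\to z$, where $x^k\to\bar x$ and $\mu_k\downarrow0$. For large $k$, the bracket in (6) is bounded in absolute value by $2\kappa(\xi)\|v\|$. The theorems of Fatou and Fubini, together with (20), give

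$$\langle z,v\rangle\le\limsup_k\Delta_{\pi_{\mu_k}}F(x^k;v)+\mathbb E[\beta]\|v\|\le F^\circ(\bar x;v)+\mathbb E[\beta]\|v\|.$$

The right side is the support function of $\partial F(\bar x)+\mathbb E[\beta]\,\mathbb B$. ∎

### 2.2 Universal smoothings

A *smoothing* of a locally Lipschitz mapping $\psi$ on $\mathbb R^m$ is a family of $C^1$ mappings $\psi_\mu$, $0<\mu<1$, that converges to $\psi$ uniformly on bounded sets as $\mu\downarrow0$, and whose values and derivatives are bounded on bounded sets uniformly in $\mu$. An *inner mapping* is a mapping $g:\Xi\times U\to\mathbb R^m$ that is measurable in $\xi$ and $C^1$ in $x$. The probability space, the dimension $n$ and the set $U$ may vary with $g$.

**Definition 2** (*Bias and universality*) A smoothing of $\psi:\mathbb R^m\to\mathbb R$ has *bias at most* $b\geq 0$ if

$$\Gamma(\bar x)\subseteq\partial F(\bar x)+\mathbb E\big[b\|\nabla_xg(\xi,\bar x)\|\big]\,\mathbb B\qquad\forall\,\bar x\in U$$

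for every inner mapping $g$ such that $\tilde f=\psi_\mu\circ g$ satisfies (5). It is *universal* if this holds with $b=0$.

By Lemma 1(a), universality means that (3) holds for all such $g$. To verify (5), let $L_\psi(y)$ be one plus the Lipschitz constant of $\psi$ on $y+\mathbb B$. The smoothings that we construct satisfy

$$\|\psi_\mu-\psi\|\le\mu L_\psi,\qquad\|\nabla\psi_\mu\|\le CL_\psi\tag{7}$$

for a constant $C$. For them, (5) follows from a condition on the original data: locally in $x$,

$$|\psi(g(\xi,x))|+L_\psi(g(\xi,x))\big(1+\|\nabla_xg(\xi,x)\|\big)\ \text{ is bounded by an integrable function of }\xi.\tag{8}$$

In practice one often smooths only an elementary building block, such as the absolute value, and leaves the surrounding smooth operations unchanged. This leads to a stronger requirement.

**Definition 3** (*Strong universality*) A smoothing of $\Psi:\mathbb R^m\to\mathbb R^k$ is *strongly universal* if (3) holds at every point for all pairs

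$$f(\xi,x)=q\big(\xi,x,\Psi(g(\xi,x))\big),\qquad\tilde f(\xi,x,\mu)=q\big(\xi,x,\Psi_\mu(g(\xi,x))\big)\tag{9}$$

that satisfy (5). Here $g$ is an inner mapping, and $q(\xi,x,z)$ is real valued, measurable in $\xi$ and $C^1$ in $(x,z)$.

**Lemma 2** (Sufficient conditions)

(a) *A smoothing of $\psi$ has bias at most $b$ if there are measures $\pi_\mu$ such that, uniformly for $(y,w)$ in bounded sets,*

$$\langle\nabla\psi_\mu(y),w\rangle\le\Delta_{\pi_\mu}\psi(y;w)+b\|w\|+o(1)\quad\text{as }\mu\downarrow0.\tag{10}$$

(b) *A smoothing of $\Psi$ is strongly universal if there are measures $\pi_\mu$ such that, uniformly for $(y,w)$ in bounded sets,*

$$\nabla\Psi_\mu(y)w=\Delta_{\pi_\mu}\Psi(y;w)+o(1)\quad\text{as }\mu\downarrow0.\tag{11}$$

*Proof* Fix $\xi$ and $v$, and write $y=g(\xi,x)$ and $w=\nabla_xg(\xi,x)v$. As $(x,t)\to(\bar x,0)$, these vectors stay bounded and $g(\xi,x+tv)=y+tw+o(t)$.

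In case (a), it follows that $\Delta_tf(\xi,x;v)=\Delta_t\psi(y;w)+o(1)$. Hence (6) holds with $\beta=b\|\nabla_xg(\cdot,\bar x)\|$.

In case (b), evaluate the derivatives of $q$ at $(\xi,\bar x,\Psi(g(\xi,\bar x)))$. Then

$$\begin{aligned}\Delta_tf(\xi,x;v)&=\langle\nabla_xq,v\rangle+\langle\nabla_zq,\Delta_t\Psi(y;w)\rangle+o(1),\\ \langle\nabla_x\tilde f(\xi,x,\mu),v\rangle&=\langle\nabla_xq,v\rangle+\langle\nabla_zq,\nabla\Psi_\mu(y)w\rangle+o(1).\end{aligned}$$

Hence (6) holds with $\beta=0$. Lemma 1 completes the proof in both cases. ∎

## 3 The martingale criterion

Let $\psi:\mathbb R^m\to\mathbb R$ be locally Lipschitz.

**Definition 4** (*Martingale defect*) A *martingale pair* is a pair $(Y,W)$ of bounded random vectors in $\mathbb R^m$ with $\mathbb E[W\mid Y]=0$. Put $G_{Y,W}(t):=\mathbb E[\psi(Y+tW)]$. The *martingale defect* of $\psi$ is

$$\delta(\psi):=\sup\frac{\operatorname{dist}\big(0\mid\partial G_{Y,W}(0)\big)}{\mathbb E\|W\|}\in[0,\infty],$$

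where the supremum is over martingale pairs with $\mathbb E\|W\|>0$.

Condition (4) says that $\delta(\psi)=0$. Our aim is to produce (10) by separating convex sets. The separating measure need not be the law of a martingale pair. However, its drift has a divergence that is a measure, and this allows us to remove the drift.

### 3.1 Two preliminary lemmas

The first lemma passes from the Clarke subdifferential to difference quotients based at $t=0$.

**Lemma 3** (Randomizing the step) *If $\delta:=\delta(\psi)$ is finite, then every martingale pair satisfies*

$$\limsup_{t\to0,\ t\ne0}\mathbb E[\Delta_t\psi(Y;W)]\ge-\delta\,\mathbb E\|W\|.\tag{12}$$

*Proof* Put $Q(t):=\mathbb E[\Delta_t\psi(Y;W)]$. This function is continuous away from zero, and $|Q(t)|\le M$ for some $M$ when $0<|t|\le1$. Let $c>\limsup_{t\to0}Q(t)$.

For $0<a<1$, let $\Lambda$ be independent of $(Y,W)$, with density $Z^{-1}\lambda^{-2}$ on $[a,1]$, where $Z$ is the normalizing constant. Then $(Y,\Lambda W)$ is a martingale pair, and $\mathbb E[\Lambda]=\ell/Z$ with $\ell:=\log(1/a)$. For $H:=G_{Y,\Lambda W}$ and $t\neq 0$,

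$$Z\big(H(t)-H(0)\big)=t\int_a^1Q(\lambda t)\frac{d\lambda}\lambda=t\int_{at}^tQ(s)\frac{ds}s.$$

Consequently, for all small $t\ne0$,

$$ZH'(t)=\int_a^1Q(\lambda t)\frac{d\lambda}\lambda+Q(t)-Q(at)\le c\ell+2M.$$

Thus every element of $\partial H(0)$ is at most $(c\ell+2M)/Z$. By Definition 4, some element is at least $-\delta\ell\,\mathbb E\|W\|/Z$. Hence $c+2M/\ell\ge-\delta\,\mathbb E\|W\|$, and we let $a\downarrow0$. ∎

The second lemma is a known consequence of the decomposition of normal currents into curves; compare Alberti and Marchese [1, Section 5]. We include the deduction.

**Lemma 4** (Differentiation along a vector measure) *Let $\nu$ and $\tau$ satisfy the hypotheses of Theorem 5 in the Appendix. There is a number $I$ such that*

(a) *$\int\langle\nabla\phi_j,\tau\rangle\,d\nu\to I$ whenever smooth functions $\phi_j$ converge to $\psi$ uniformly on bounded sets;*

(b) *$\int\Delta_t\psi(y;\tau(y))\,d\nu(y)\to I$ as $t\to0$ from either side.*

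*Proof* Let $\eta$ be the measure on curves given by Theorem 5, and put

$$I:=\int\big[\psi(\gamma(1))-\psi(\gamma(0))\big]\,d\eta(\gamma).$$

Part (a) follows from (21) with $V=\nabla\phi_j$.

Taking $V=\tau$ and comparing the two identities in (21) shows that $\dot\gamma(s)=\|\dot\gamma(s)\|\,\tau(\gamma(s))$ for almost every $(\gamma,s)$. Applying (21) to scalar multiples of $\tau$ therefore gives

$$\int\Delta_t\psi(y;\tau(y))\,d\nu=\int\!\!\int_0^1\|\dot\gamma(s)\|\,\Delta_t\psi\big(\gamma(s);\tau(\gamma(s))\big)\,ds\,d\eta.$$

For almost every $s$, both $\gamma$ and $\psi\circ\gamma$ are differentiable at $s$. Since $\psi$ is locally Lipschitz, the integrand converges almost everywhere to $(\psi\circ\gamma)'(s)$; both vanish where $\dot\gamma(s)=0$. The integrand is bounded by a constant multiple of $\|\dot\gamma(s)\|$. Dominated convergence proves (b). ∎

### 3.2 Existence of universal smoothings

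The next argument is modeled on the duality between smooth subsolutions and closed measures in weak KAM theory [13,17].

**Lemma 5** (Separation) *Suppose $\delta:=\delta(\psi)$ is finite. Let $R\ge1$ and $0<\varepsilon<1$. There are $\phi\in C^\infty(\mathbb R^m)$ and a finitely supported probability measure $\pi$ on $[-\varepsilon,\varepsilon]\setminus\{0\}$ such that $|\phi-\psi|\le\varepsilon$ on $R\mathbb B$ and*

$$\langle\nabla\phi(y),w\rangle<\Delta_\pi\psi(y;w)+2\delta\|w\|+\varepsilon\qquad\forall\,(y,w)\in K:=R\mathbb B\times R\mathbb B.\tag{13}$$

*Proof* Let $\Phi$ be the set of smooth $\phi$ with $|\phi-\psi|\le\varepsilon$ on $R\mathbb B$. As $\phi\in\Phi$ and $\pi$ vary, the functions

$$(y,w)\mapsto\langle\nabla\phi(y),w\rangle-\Delta_\pi\psi(y;w)-2\delta\|w\|$$

form a nonempty convex subset $\mathcal S$ of $C(K)$. Suppose that the lemma is false. Then $\mathcal S$ misses the open convex set $\{h\in C(K)\mid\max h<\varepsilon\}$, and a nonzero measure $\lambda$ separates the two. Its integrals are bounded above on the open set, so $\lambda\geq0$. After normalization, $\lambda$ is a probability measure on $K$ with $\int h\,d\lambda\ge\varepsilon$ for all $h\in\mathcal S$.

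Define the drift of $\lambda$ to be the vector measure

$$T(A):=\int\mathbf 1_A(y)\,w\,d\lambda(y,w).$$

Write $T=\tau\nu$, where $\nu$ is its total variation and $\tau$ is a Borel field of unit vectors. Then $\nu(\mathbb R^m)\le N:=\int\|w\|\,d\lambda$. Choosing Dirac measures for $\pi$, we obtain

$$\int\langle\nabla\phi,\tau\rangle\,d\nu-\int\Delta_t\psi(y;w)\,d\lambda\ge\varepsilon+2\delta N\qquad\forall\,\phi\in\Phi,\ \ 0<|t|\le\varepsilon.\tag{14}$$

Fix $t$ and a smooth $\phi_0$ within $\varepsilon/2$ of $\psi$ on $R\mathbb B$. If $\zeta\in C_c^\infty(\mathbb R^m)$ and $|\zeta|\le1$, then $\phi_0\pm\frac\varepsilon2\zeta\in\Phi$. Thus (14) bounds $|\int\langle\nabla\zeta,\tau\rangle\,d\nu|$ independently of $\zeta$, and Lemma 4 applies. Letting $\phi$ tend to $\psi$ in (14) and using Lemma 4(a) gives

$$\int\Delta_t\psi(y;w)\,d\lambda\le I-\varepsilon-2\delta N\qquad(0<|t|\le\varepsilon).$$

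Now let $\lambda'$ be the sum of $\lambda$ and the image of $\nu$ under $y\mapsto(y,-\tau(y))$. Its drift is $T-T=0$, so it is a positive multiple of the law of a martingale pair. Moreover, $\int\|w\|\,d\lambda'\le2N$. Since $\Delta_t\psi(y;-\tau)=-\Delta_{-t}\psi(y;\tau)$, Lemma 4(b) yields

$$\limsup_{t\to0}\int\Delta_t\psi(y;w)\,d\lambda'\le-\varepsilon-2\delta N\le-\varepsilon-\delta\int\|w\|\,d\lambda'.$$

This contradicts Lemma 3. ∎

**Theorem 1** (Martingale criterion) *Let $\psi:\mathbb R^m\to\mathbb R$ be locally Lipschitz.*

(a) *If a smoothing of $\psi$ has bias at most $b$, then $\delta(\psi)\le b$.*

(b) *If $\delta(\psi)<\infty$, then $\psi$ has a $C^\infty$ smoothing that satisfies (7) and has bias at most $2\delta(\psi)$.*

*In particular, $\psi$ has a universal smoothing if and only if it satisfies (4).*

*Proof* (a) Given a martingale pair, take $n=1$ and $g(\xi,x)=Y(\xi)+xW(\xi)$. Then (5) holds and

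$$\nabla_x\widetilde F(0,\mu)=\mathbb E\big[\langle\nabla\psi_\mu(Y),\mathbb E[W\mid Y]\rangle\big]=0.$$

Hence $0\in\partial G_{Y,W}(0)+b\,\mathbb E\|W\|\,\mathbb B$.

(b) Write $\delta=\delta(\psi)$. Apply Lemma 5 with $\varepsilon=\mu$ and $R=\mu^{-1}+2$ to obtain $\phi$ and $\pi_\mu$. Taking unit vectors $w$ in (13) shows that $\|\nabla\phi\|\le L_\psi+2\delta$ on $R\mathbb B$.

Let $\phi_0$ be a mollification of $\psi$ of radius $\mu$, so that $|\phi_0-\psi|\le\mu L_\psi$ and $\|\nabla\phi_0\|\le L_\psi$. Choose a smooth $\chi:\mathbb R^m\to[0,1]$ that equals one near $\mu^{-1}\mathbb B$, is supported in $R\mathbb B$, and satisfies $\|\nabla\chi\|\le1$. Then

$$\psi_\mu:=\chi\phi+(1-\chi)\phi_0$$

satisfies (7) with $C=3+2\delta$. By (13), it satisfies (10) with $b=2\delta$. Lemma 2(a) finishes the proof. ∎

**Remark 1** Every martingale pair can be realized on $[0,1]$ with Lebesgue measure. The criterion is therefore unchanged if $\xi$ is required to have a density, as in [3].

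**Corollary 1** (Functions of one variable) *Every locally Lipschitz $\psi:\mathbb R\to\mathbb R$ has a universal smoothing.*

*Proof* Let $0<a<1$ and $\ell=\log(1/a)$. Let $\pi$ have density $1/(2\ell|t|)$ on $\{a^2\le|t|\le a\}$. For $w\ne0$, the image of $\pi$ under $t\mapsto wt$ differs from $\pi$ by at most $2\big|\log|w|\big|/\ell$ in total variation norm. Since $\Delta_t\psi(y;w)=w\Delta_{wt}\psi(y;1)$, it follows that

$$\Delta_\pi\psi(y;w)=w\,\Delta_\pi\psi(y;1)+O(1/\ell)$$

uniformly on bounded sets. For a martingale pair and $G=G_{Y,W}$, this gives $\Delta_\pi G(0;\pm1)=O(1/\ell)$. Letting $a\downarrow0$ and using (20), we get $G^\circ(0;\pm1)\ge0$. Hence (4) holds. ∎

## 4 Directionally differentiable outer functions

### 4.1 The trichotomy

Suppose now that the one-sided directional derivative $\psi'(y;w)$ exists for all $y$ and $w$. This holds for convex, piecewise smooth and semialgebraic locally Lipschitz functions. Split it into odd and even parts:

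$$\operatorname{od}(y,w):=\tfrac12\big[\psi'(y;w)-\psi'(y;-w)\big],\qquad\operatorname{ev}(y,w):=\tfrac12\big[\psi'(y;w)+\psi'(y;-w)\big].$$

We call $\psi$ *symmetrically differentiable* at $y$ if $\operatorname{od}(y,\cdot)$ is linear. Linearity of the odd part for CM integrands is the key identity of [3, Lemma 10], and the implication (c)⇒(b) below adapts the proof of [3, Theorem 8]. The odd part also underlies the subgradient formula of Khan and Yuan for functions of two variables [16].

**Theorem 2** (Trichotomy) *For a locally Lipschitz, directionally differentiable $\psi:\mathbb R^m\to\mathbb R$, the following are equivalent.*

(a) *$\psi$ has a universal smoothing.*

(b) *There is a Borel mapping $u:\mathbb R^m\to\mathbb R^m$ with $\|u\|\le L_\psi$ such that, for every inner mapping satisfying (8),*

$$\mathbb E\big[\nabla_xg(\xi,x)^Tu(g(\xi,x))\big]\in\partial F(x)\qquad\forall\,x\in U.$$

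(c) *At least one of the following holds:*

- (I) *for every $y$, the function $\psi'(y;\cdot)$ has a linear minorant, that is, $\psi$ is everywhere Fréchet subdifferentiable;*
- (II) *for every $y$, the function $\psi'(y;\cdot)$ has a linear majorant, that is, $\psi$ is everywhere Fréchet superdifferentiable;*
- (III) *$\psi$ is everywhere symmetrically differentiable.*

*Proof* (c)⇒(b). Put $\theta=1,\,0,\,\frac12$ in cases (I), (II), (III), respectively. For every $y$, the set

$$S(y):=\{u\mid\langle u,w\rangle\le\theta\psi'(y;w)-(1-\theta)\psi'(y;-w)\ \ \forall\,w\}$$

is nonempty and lies in $L_\psi(y)\mathbb B$. Rational $w$ suffice in its definition, so it is a countable intersection of closed half-spaces that depend measurably on $y$. It therefore has a Borel selection $u$ (see the Appendix). By dominated convergence, $F'(x;v)=\mathbb E[\psi'(g;\nabla_xg\,v)]$. Hence, by (20),

$$\big\langle\mathbb E[\nabla_xg^Tu(g)],v\big\rangle\le\theta F'(x;v)-(1-\theta)F'(x;-v)\le F^\circ(x;v)\qquad\forall\,v.$$

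(b)⇒(a). For a martingale pair, (b) gives $0=\mathbb E\langle u(Y),W\rangle\in\partial G_{Y,W}(0)$. Apply Theorem 1.

(a)⇒(c). The quotient $\Delta_t\psi$ tends to $\operatorname{od}+\operatorname{ev}$ as $t\downarrow0$, and to $\operatorname{od}-\operatorname{ev}$ as $t\uparrow0$. By Theorem 1 and Lemma 3, every positive multiple $\lambda$ of the law of a martingale pair satisfies

$$\int\operatorname{od}\,d\lambda+\Big|\int\operatorname{ev}\,d\lambda\Big|\ge0.\tag{15}$$

*Case 1: $\operatorname{ev}\ge0$ everywhere.* Fix $y$. If $\sum_iw_i=0$, place unit masses at the points $(y,w_i)$. Then (15) reads $\sum_i\psi'(y;w_i)\ge0$. Consequently,

$$p(w):=\inf\Big\{\sum_i\psi'(y;w_i)\ \Big|\ \sum_iw_i=w\Big\},$$

with the infimum over finite sums, lies between $-\psi'(y;-w)$ and $\psi'(y;w)$. Being finite and sublinear, $p$ has a linear minorant. Thus (I) holds.

*Case 2: $\operatorname{ev}\le0$ everywhere.* Case 1 applied to $-\psi$ gives (II).

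*Case 3: $\operatorname{ev}$ takes both signs.* Fix $y$ and vectors with $w_1+w_2+w_3=0$. Choose $(y',w')$ and $\alpha\ge0$ such that

$$\sum_i\operatorname{ev}(y,w_i)+2\alpha\operatorname{ev}(y',w')=0.$$

Place unit masses at the points $(y,w_i)$, and mass $\alpha$ at each of $(y',\pm w')$. Then (15) gives $\sum_i\operatorname{od}(y,w_i)\ge0$. Replacing each $w_i$ by $-w_i$ gives the reverse inequality. Hence the continuous odd function $\operatorname{od}(y,\cdot)$ is additive, and so linear. Thus (III) holds. ∎

**Example 1** Class (I) contains all Clarke regular functions. It also contains the function $r(2+\cos3\vartheta)$, written in polar coordinates, which is neither regular nor symmetrically differentiable at the origin. The same alternative must hold at all points. A function that agrees with $\max\{y_1,y_2,y_3\}$ near the origin, and with $-|y_1|$ near some other point of $\{y_1=0\}$, has no universal smoothing.

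### 4.2 Strongly universal smoothings

A vector-valued mapping is called symmetrically differentiable if its components are.

**Theorem 3** (Strong universality) *A locally Lipschitz, directionally differentiable $\Psi:\mathbb R^m\to\mathbb R^k$ has a strongly universal smoothing if and only if it is everywhere symmetrically differentiable. In that case each $\Psi_\mu$ can be taken to be a finite convex combination of mollifications of $\Psi$ of radius at most $\mu$.*

*Proof* Let $\Psi_\mu$ be strongly universal and fix a component $i$. Then $s\Psi_{\mu,i}(y)$ is a universal smoothing of $\psi(s,y):=s\Psi_i(y)$, so Theorem 2 applies to $\psi$. The even part of $\psi'$ is $s$ times that of $\Psi_i'$. In cases (I) and (II) it has constant sign, and so must vanish. An odd function with a linear minorant or majorant is linear. Therefore (III) holds in every case, and taking $s=1$ proves necessity.

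Conversely, write the odd part of $\Psi'(y;w)$ as $A(y)w$. Let $\varrho$ be an even smooth probability density supported in $\mathbb B$, and put $\Psi^r(y):=\int\Psi(y-rz)\varrho(z)\,dz$. Since $\nabla\varrho$ is odd,

$$\nabla\Psi^r(y)w=-\int\frac{\Psi(y+rz)-\Psi(y-rz)}{2r}\,\langle\nabla\varrho(z),w\rangle\,dz\ \longrightarrow\ A(y)w\quad\text{as }r\downarrow0.$$

Thus the continuous mappings

$$E_j(y,w):=\nabla\Psi^{1/j}(y)w-\tfrac12\big[\Delta_{1/j}\Psi(y;w)+\Delta_{-1/j}\Psi(y;w)\big]$$

converge pointwise to zero and are uniformly bounded on each compact set $K$. By dominated convergence, they converge weakly to zero in $C(K;\mathbb R^k)$.

We pass to norm convergence by convex combinations, as in Day's argument for invariant means [11]. By Mazur's lemma, some finite convex combination $\sum_{j\ge1/\mu}\alpha_jE_j$ has norm at most $\mu$ on $\mu^{-1}(\mathbb B\times\mathbb B)$. Put $\Psi_\mu:=\sum_j\alpha_j\Psi^{1/j}$, and let $\pi_\mu$ give mass $\alpha_j/2$ to each of $\pm1/j$. Then (11) holds. ∎

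**Corollary 2** (Convex and piecewise affine building blocks)

(a) *A finite convex function has a strongly universal smoothing if and only if each of its subdifferentials has a center of symmetry.*

(b) *A continuous piecewise affine mapping $\Psi:\mathbb R^m\to\mathbb R^k$ with finitely many pieces has a strongly universal smoothing if and only if it has the form*

$$\Psi(y)=Ay+b+\sum_{i=1}^Nc_i\,|\langle a_i,y\rangle-\beta_i|,\qquad c_i\in\mathbb R^k.\tag{16}$$

*Proof* (a) The odd part of the support function of a compact convex set $S$ equals $\langle u,\cdot\rangle$ exactly when $S-u=u-S$.

(b) Mappings of the form (16) are symmetrically differentiable. For the converse, choose distinct hyperplanes $H_i=\{y\mid\langle a_i,y\rangle=\beta_i\}$ such that $\Psi$ is affine on each chamber of their arrangement. By continuity, the jump of the Jacobian across a facet in $H_i$, from the negative to the positive side, has the form $2ca_i^T$.

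Consider two facets in $H_i$ that share a face of dimension $m-2$, and let $y$ lie in the relative interior of that face. For small $w$, symmetric differentiability gives $\Psi(y+w)-\Psi(y-w)=2A(y)w$. Hence

$$\nabla\Psi(y+w)+\nabla\Psi(y-w)=2A(y)$$

off the hyperplanes. Near $y$, reflection through $y$ exchanges the two facets and also the two sides of $H_i$. The jumps across the two facets are therefore equal.

Any two facets in $H_i$ are joined by a chain of such neighbors, so $c=c_i$ depends only on $i$. After subtracting the sum in (16), we are left with a mapping whose Jacobian has no jumps. It is affine. ∎

Stochastic programs with P-matrix complementarity constraints are proposed in [3, Section 5] as a further application of smoothing. Theorem 3 identifies an obstacle to that application.

**Corollary 3** (Linear complementarity problems) *Let $M$ be a P-matrix, and let $z(y)$ be the unique solution of $0\le z\perp Mz+y\ge0$. The mapping $z$ has a strongly universal smoothing if and only if $M$ is diagonal.*

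*Proof* The mapping $z$ is continuous, and is linear on each complementary cone [10]. If $M$ is diagonal, then $z_i(y)=\max\{-y_i,0\}/M_{ii}$, which has the form (16).

Conversely, suppose $z$ is symmetrically differentiable and fix $i\ne j$. If $(y_i,y_j)$ is near zero and all other coordinates equal one, then $(z_i,z_j)$ solves the problem for the corresponding principal submatrix. So we may assume that $M$ has order two and that $z$ is symmetrically differentiable at zero. By positive homogeneity, $z(y)-z(-y)$ is linear.

Near $e_1$ we have $z(y)=(0,\max\{-y_2,0\}/M_{22})$. Hence $z$ is not differentiable at $e_1$, and so it is not differentiable at $-e_1$. But $z$ is differentiable off the rays through $e_1$, $e_2$, $-Me_1$ and $-Me_2$. Since $M_{22}>0$, the point $-e_1$ must lie on the ray through $-Me_1$. Thus $M_{21}=0$, and likewise $M_{12}=0$. ∎

## 5 Composite max integrands

A CM integrand [3, Definition 7] has the form

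$$f(\xi,x)=q\big(c(\xi,x)+C(g(\xi,x))\big),\qquad C(y)=(p_1(y_1),\dots,p_m(y_m)),$$

where $q$ is $C^1$, $c$ and $g$ are inner mappings, and each $p_i$ is convex and piecewise linear with finitely many kinks $t_{ij}$. Each $p_i(s)$ is an affine function plus a linear combination of the functions $|s-t_{ij}|$. It is therefore enough to smooth the absolute value. The usual choice does not work.

**Example 2** (Chen–Mangasarian smoothing) Replace $|s|$ by $\int|s-\mu r|\beta(r)\,dr$, where $\beta$ is any symmetric density with a finite first moment. The derivative is $\sigma(s/\mu)$, where $\sigma$ is continuous, odd and nondecreasing, and tends to one at $+\infty$. There is $s_0<0$ with $\sigma(2s_0)<\sigma(s_0)$, for otherwise repeated halving would give $\sigma\equiv\sigma(0)=0$.

Let $n=m=1$ and $p_1=|\cdot|$. Let $q$ be smooth with $q(z)=|z|$ for $|z|\ge1$. Take $(c,g)=(3+3\alpha x,\,2x)$ with probability $1/3$, and $(c,g)=(-3,\,x)$ with probability $2/3$. The rank condition of [3] holds. For small $x$ and $\mu$,

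$$F(x)=3+\alpha x,\qquad\nabla_x\widetilde F(x,\mu)=\alpha+\tfrac23\big[\sigma(2x/\mu)-\sigma(x/\mu)\big].$$

For a sufficiently small fixed $\alpha>0$, this derivative is negative at $\mu s_0$ and positive at $0$. So $\widetilde F(\cdot,\mu)$ has local minimizers converging to $0$, although $F'(0)=\alpha\ne0$.

### 5.1 An explicit smoothing

The remedy is to spread the transition of the derivative over many scales. Define

$$a_\mu(s):=\int_0^{|s|}\min\{r,1\}^\mu\,dr,\tag{17}$$

so that $a_\mu(s)=|s|^{1+\mu}/(1+\mu)$ for $|s|\le1$. This function is convex and $C^1$, with $|a_\mu'|\le1$ and $0\le|s|-a_\mu(s)\le\mu$. Approximation of the absolute value by powers is classical and appears already in Jackson's treatment of the median [14]. What we prove is its behavior under composition and expectation.

Scalar functions act on the space $\mathbb S^p$ of real symmetric matrices through their eigenvalues. We give $\mathbb S^p$ the Frobenius norm.

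**Theorem 4** (Power smoothing) *The family $a_\mu$, applied componentwise, is a strongly universal smoothing of $y\mapsto(|y_1|,\dots,|y_m|)$. The family $Z\mapsto a_\mu(Z)$ is a strongly universal smoothing of the matrix absolute value on $\mathbb S^p$.*

*Proof* Let $\pi_\mu$ be the symmetric probability measure with $\pi_\mu\{|t|\le r\}=(r/\mu)^\mu$ for $0\le r\le\mu$. For all $r\ge0$ and $0<\eta<1$,

$$\big|\pi_\mu\{|t|\le r\}-\min\{r,1\}^\mu\big|\le1-\mu^\mu,\qquad\pi_\mu\{\eta r\le|t|\le r/\eta\}\le1-\eta^{2\mu}.\tag{18}$$

For fixed $\eta$, both bounds tend to zero with $\mu$. We verify (11). By symmetry of $\pi_\mu$, the averaged difference quotient of the absolute value is the $\pi_\mu$-average of

$$S_t(y,w):=\frac{|y+tw|-|y-tw|}{2t}.$$

*Scalars.* Let $|w|\le R$, where $R\geq1$, and let $\eta<1/R$. If $|t|<\eta|y|$, then $S_t(y,w)=\operatorname{sgn}(y)w$. If $|t|>|y|/\eta$, then $|S_t(y,w)|\le\eta$. In all cases $|S_t|\le R$. By (18),

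$$\limsup_{\mu\downarrow0}\ \sup_{y\in\mathbb R,\ |w|\le R}\Big|\int S_t(y,w)\,d\pi_\mu(t)-a_\mu'(y)w\Big|\le\eta.$$

Since $\eta$ is arbitrarily small, (11) holds for the componentwise mapping.

*Matrices.* By orthogonal invariance, take $Z=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, and let $\|H\|\le R$. The implied constants below depend only on $p$ and $R$. Put

$$m_{ij}:=\max\{|\lambda_i|,|\lambda_j|\},\qquad\omega(s,s'):=\frac{s+s'}{|s|+|s'|},\qquad\omega(0,0):=0.$$

The number $\omega(s,s')$ is the mean of $\operatorname{sgn}$ over the segment joining $s$ and $s'$. We show that both sides of (11) are, up to a uniform $o(1)$, the matrix with entries

$$\omega(\lambda_i,\lambda_j)\,\min\{m_{ij},1\}^\mu\,H_{ij}.\tag{19}$$

By Theorem 6, the $(i,j)$ entry of $\nabla a_\mu(Z)H$ is $H_{ij}$ times the mean of $\operatorname{sgn}(s)\min\{|s|,1\}^\mu$ over the segment joining $\lambda_i$ and $\lambda_j$. The part of the segment where $|s|<\eta m_{ij}$ has relative length at most $2\eta/(1-\eta)$. On the rest, $\min\{|s|,1\}^\mu$ differs from $\min\{m_{ij},1\}^\mu$ by at most $1-\eta^\mu$. Letting $\mu\downarrow0$ and then $\eta\downarrow0$ gives (19) for the derivative.

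For the difference quotients, call $t$ *good* if no $|\lambda_i|$ lies in $[\eta|t|,|t|/\eta]$. By (18), the other values of $t$ have total mass at most $p(1-\eta^{2\mu})$, and on them $\|S_t(Z,H)\|\le R$.

Fix a good $t$. Let $Z'=\operatorname{diag}(\lambda_i')$ be obtained by setting to zero the eigenvalues of modulus below $\eta|t|$. The matrix absolute value is $1$-Lipschitz, so $S_t(Z,H)=S_t(Z',H)+O(\eta)$.

Put $\gamma:=|t|/\eta$. Take a fixed smooth $\chi:\mathbb R\to[0,1]$ that equals one near zero and is supported in $[-\frac12,\frac12]$. Then

$$|s|=b(s)+|c(s)|,\qquad b(s):=|s|\big(1-\chi(s/\gamma)\big),\qquad c(s):=s\chi(s/\gamma).$$

The functions $b$ and $c$ are smooth, with second derivatives $O(1/\gamma)$. Since $c(Z')=0$, Theorem 6 gives

$$c(Z'\pm tH)=\pm t\,\nabla c(Z')H+O(\eta|t|).$$

The absolute values of these two matrices differ by $O(\eta|t|)$. Expanding $b$ in the same way, we obtain

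$$S_t(Z,H)=\nabla b(Z')H+O(\eta).$$

The entries of $\nabla b(Z')H$ are $\omega(\lambda_i',\lambda_j')H_{ij}$, and

$$\omega(\lambda_i',\lambda_j')=\omega(\lambda_i,\lambda_j)\,\mathbf 1\{|t|\le m_{ij}\}+O(\eta^2).$$

Integrate in $t$ and use (18). Letting $\mu\downarrow0$ and then $\eta\downarrow0$ gives (19) again. Lemma 2(b) completes the proof. ∎

**Corollary 4** (Gradient consistency for CM integrands) *Let $f$ be a CM integrand, and obtain $\tilde f$ by replacing each $|s-t_{ij}|$ in the functions $p_i$ by $a_\mu(s-t_{ij})$. If (5) holds, then (3) holds at every $\bar x\in U$. Consequently, if $X\subseteq U$ is closed and convex, $x^k\in X$, $\mu_k\downarrow0$ and*

$$\operatorname{dist}\big(0\mid\nabla_x\widetilde F(x^k,\mu_k)+\mathcal N_X(x^k)\big)\to0,$$

*then every cluster point of $(x^k)$ satisfies (2).*

*Proof* The pair $(f,\tilde f)$ has the form (9), so Theorem 4 gives (3). The last assertion follows because the gradients are locally bounded and $\mathcal N_X$ has a closed graph. ∎

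Condition (5) holds, for instance, when $\nabla q$ is Lipschitz on $\mathbb R^m$ and $c,g,\nabla_xc,\nabla_xg$ are bounded, locally in $x$, by a square integrable function of $\xi$. The matrix case of Theorem 4 gives the same conclusions for the semidefinite complementarity residual $\|A+B-|A-B|\|^2$, where $A$ and $B$ are inner mappings into $\mathbb S^p$ with such bounds.

### 5.2 The cost of consistency

The derivative of $a_\mu$ is Hölder continuous but not Lipschitz. Some loss of conditioning is unavoidable. Smoothing the zero function $\frac12|2x|-|x|$ with a function $a$ produces the gradient $a'(2x)-a'(x)$. For a strongly universal smoothing, this must tend to zero uniformly on compact sets.

**Proposition 1** (Exponential curvature) *Let $a\in C^1(\mathbb R)$ and $\varepsilon>0$. Suppose that, on $[-1,1]$, $a$ is within $\omega\le\frac14$ of the absolute value and $a'$ is $\Lambda$-Lipschitz. If $|a'(2x)-a'(x)|\le\varepsilon$ for $|x|\le\frac12$, then*

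$$\omega\Lambda\ge\tfrac1{32}\,2^{1/(4\varepsilon)}.$$

*Proof* Put $h(s):=a(s)+a(-s)$. Since $h(4\omega)-h(0)\ge4\omega>0$, there is $s\in(0,4\omega)$ with $h'(s)\ge1$. Halving the argument changes $h'$ by at most $2\varepsilon$. With $k:=\lfloor1/(4\varepsilon)\rfloor$, we get

$$\tfrac12\le h'(2^{-k}s)\le2\Lambda\,2^{-k}s\le8\,\omega\Lambda\,2^{-k}.\qquad∎$$

In particular, no smoothing of the absolute value with error $O(\mu)$ and curvature $O(1/\mu)$ is strongly universal.

## 6 Conclusion

For a locally Lipschitz outer function, martingale perturbations are the only obstruction to a smoothing that is gradient consistent under all smooth substitutions and integrably dominated expectations. For directionally differentiable functions, such a smoothing exists exactly when a single choice of derivative for $\psi$ yields unbiased Clarke subgradients, and this happens in three classes. The fixed-point limit theorem of [3] thus has a counterpart that is valid along arbitrary sequences $x^k\to\bar x$ and $\mu_k\downarrow0$, once the smoothing is changed.

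A universal smoothing does not depend on the distribution, so it also applies to every sample average problem. Convergence of Clarke subdifferentials as the sample grows is a separate matter that needs further hypotheses; see Tian and Royset [23]. We have not determined whether the factor two in Theorem 1 is sharp. We also have no explicit formula for the smoothing of a general function in classes (I) and (II).

## 7 Appendix: Background

### 7.1 Variational analysis

For a locally Lipschitz $F$, the Clarke subdifferential $\partial F(\bar x)$ is the compact convex set with support function [9]

$$F^\circ(\bar x;v)=\limsup_{x\to\bar x,\ t\to0,\ t\ne0}\Delta_tF(x;v).\tag{20}$$

Allowing negative $t$ does not change the usual definition, because $\Delta_tF(x;v)=\Delta_{-t}F(x+tv;v)$.

A countable intersection of closed-valued measurable multifunctions into $\mathbb R^m$ is measurable. If its values are nonempty, it has a measurable selection [20, Proposition 14.11 and Corollary 14.6].

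### 7.2 Vector measures

The following is Smirnov's decomposition of normal one-dimensional currents [22], in the form of [19, Corollary 3.3].

**Theorem 5** (Decomposition into curves) *Let $\nu$ be a finite Borel measure on $\mathbb R^m$ with compact support, and let $\tau$ be a Borel field of unit vectors. Suppose that*

$$\sup\Big\{\int\langle\nabla\zeta,\tau\rangle\,d\nu\ \Big|\ \zeta\in C_c^\infty(\mathbb R^m),\ |\zeta|\le1\Big\}<\infty.$$

*Then there is a finite measure $\eta$ on the Lipschitz curves $\gamma:[0,1]\to\operatorname{supp}\nu$ such that, for every bounded Borel vector field $V$,*

$$\int\langle V,\tau\rangle\,d\nu=\int\!\!\int_0^1\langle V(\gamma),\dot\gamma\rangle\,ds\,d\eta,\qquad\nu(\mathbb R^m)=\int\!\!\int_0^1\|\dot\gamma\|\,ds\,d\eta.\tag{21}$$

The first identity is usually stated for smooth or Lipschitz fields. It extends to bounded Borel fields because both sides define finite vector measures.

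### 7.3 Matrix functions

**Theorem 6** (Daleckii–Krein formulas) [2, Section V.3] *If $a\in C^1(\mathbb R)$, then $Z\mapsto a(Z)$ is $C^1$ on $\mathbb S^p$. At $Z=\operatorname{diag}(\lambda_i)$,*

$$\big(\nabla a(Z)H\big)_{ij}=H_{ij}\int_0^1a'\big(\lambda_j+s(\lambda_i-\lambda_j)\big)\,ds.$$

*If $a$ is smooth, the second derivative is given by second divided differences of $a$, and consequently*

$$\|a(Z+H)-a(Z)-\nabla a(Z)H\|\le C_p\sup|a''|\,\|H\|^2,$$

*where $C_p$ depends only on $p$.*

The first formula shows that $Z\mapsto a_\mu(Z)$ is $1$-Lipschitz in the Frobenius norm. Letting $\mu\downarrow0$ gives the same property for $Z\mapsto|Z|$.
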